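\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}

\title{\textbf{A Three-Tree Threshold for Substitution Patterns\\ in Perturbed Utility Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A tree-structured Perturbed Utility Model places convex penalties on the nests of a single
hierarchy, and Parametric Basis Estimation learns a convex combination of such penalties. We ask
how many hierarchies must be combined to reproduce an arbitrary pattern of substitution among $K$
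alternatives. The target is the Jacobian of the choice probabilities at given market shares, which
for substitutes is a graph Laplacian. Accuracy is measured by the worst multiplicative error over
all directions of utility change.

There is a sharp threshold at three trees. With two trees, the error on a circular market is at
least of order $K/\log K$, so in the worst case a second tree gains only logarithmic factors over
the first. With three trees, every polynomially conditioned pattern is matched within a factor
$\exp(O(\sqrt{\log K\log\log K}))=K^{o(1)}$. Six trees achieve this without any assumption on
conditioning, and no fixed number of trees achieves a constant factor. The upper bounds say that
the pseudoinverse of a graph Laplacian is spectrally approximated, up to a subpolynomial factor,
by a sum of boundedly many tree pseudoinverses.

\medskip
\noindent\textbf{Keywords:} Perturbed utility models; Overlapping nests; Substitution patterns;
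Graph Laplacians
\end{abstract}

\section{Introduction}

Much of the usefulness of a discrete choice model depends on the substitution patterns it can
express. Multinomial Logit determines all cross effects from market shares. Nested models add
freedom by arranging the alternatives in a tree, but many markets are differentiated in several
ways at once and have no single natural tree. The standard test of a functional form is local:
it should be able to match any admissible matrix of demand derivatives at a given point
(Diewert, 1971).

In a Perturbed Utility Model (PUM), choice probabilities maximize expected utility minus a convex
perturbation (Fudenberg et al., 2015). Perturbations can be added, so different nesting structures
are easy to combine. The inverse product differentiation logit model adds entropy terms over
several groupings of products (Fosgerau et al., 2024), and the flexible inverse logit model uses
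a term for every pair (Monardo, 2020). Lin, Yin, and Liu (2026) allow general convex penalties on
a tree of any depth. Their Parametric Basis Estimation (PBE) learns a convex combination of these
penalties, with a convex Fenchel--Young problem for the utilities at the inner level. They exploit
the fact that a Hessian--vector product on a tree takes linear time.

The dictionary in PBE varies the shapes of the penalties and keeps one tree. If it contained $k$
trees, the inner problem would remain convex and Hessian--vector products would cost $O(kK)$ for
$K$ alternatives. This leads to our question: \emph{how many trees are needed to reproduce an
arbitrary substitution pattern?}

The Jacobian of a model of substitutes is a graph Laplacian, and combining perturbations adds
\emph{inverse} Jacobians. The question is therefore how well a Laplacian pseudoinverse can be
approximated by a sum of $k$ tree pseudoinverses. The two extremes follow from known results.
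With unboundedly many trees, Kirchhoff's forest formula gives an exact representation
(Kassel et al., 2015). A single tree is a support-tree preconditioner (Gremban et al., 1995;
Maggs et al., 2005). It can achieve distortion $K^{1+o(1)}$, and the cycle forces distortion of
order $K$ (Rabinovich and Raz, 1998). Polylogarithmic guarantees are known for related problems,
either with one tree when energy is replaced by congestion (R\"acke, 2002), or with a distribution
over a growing number of trees (Fakcharoenphol et al., 2004; Englert and R\"acke, 2009). For fixed
$k\ge2$, we know of no earlier general upper bound better than the one for a single tree, and of
no polynomial lower bound.

In this paper, we determine the worst-case exponent for every fixed $k$. Among polynomially
conditioned patterns, the distortion is $K^{1+o(1)}$ for $k\le2$ and $K^{o(1)}$ for $k\ge3$. The
lower bound holds because two trees on a circle can be drawn as a planar graph. It parallels a
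phenomenon in book embeddings, where two-page graphs are planar and three-page graphs can be
expanders (Dujmovi\'c et al., 2016).

The upper bound is the main result, and it has two new ingredients. The first coarsens an
arbitrary weighted graph by a partition of unity in which each vertex has at most two labels. It
is a quadratic-energy counterpart of boundary-linked expander decompositions (Goranci et al.,
2021), and it uses the random projection of Federer and Fleming (1960). The second extends three
trees from the coarse graph to the fine one: while one tree moves, the other two cancel the error
that the movement creates. This division of labor resembles the unraveling construction of Kannan
(1985).

Section~\ref{sec:model} defines the model and the distortion. Section~\ref{sec:lower} gives the
lower bounds, and Section~\ref{sec:upper} develops the three-tree construction.
Section~\ref{sec:conclusion} discusses what remains open. Longer proofs are in the Electronic
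Companion.

\section{Mixtures of Tree-Structured Perturbations}\label{sec:model}

\subsection{Substitution Matrices}

Let $\mathcal C$ be a set of $K\ge2$ alternatives and $\Delta$ its probability simplex. A PUM with
perturbation $\Lambda$ has choice probabilities
\[
 p_\Lambda(V)=\operatorname*{arg\,max}_{p\in\Delta}\{p^\top V-\Lambda(p)\}.
\]
Changes in shares lie in $\one^\perp=\{b:\one^\top b=0\}$. We write $b(S)=\sum_{i\in S}b_i$.
Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

For a graph $G$ with edge weights $c_e>0$, let $W(G)=\sum_ec_e$, let $\deg(x)$ be the weighted
degree, and let $\partial S$ be the set of edges with exactly one endpoint in $S$. Orient each
edge $e=xy$ arbitrarily, put $\nabla_ef=f(x)-f(y)$, and define the energy
\[
 \En_G(f)=\sum_ec_e(\nabla_ef)^2 .
\]

\begin{definition}[Substitution Matrix]
A substitution matrix is the Laplacian $L$ of a connected weighted graph on $\mathcal C$. Its
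pseudoinverse is $L^+$, and $\kappa(L)$ is the ratio of its largest to its smallest positive
eigenvalue.
\end{definition}

The Jacobian of a smooth additive random-utility model is symmetric, has zero row sums, and has
nonpositive off-diagonal entries. It is thus a substitution matrix whenever the substitution links
connect the market. Up to scale, every substitution matrix arises in this way.

\begin{example}[Pairwise Consideration]
A consumer considers the two endpoints of edge $e$ with probability $c_e/W(G)$ and chooses between
them by binary logit. The Jacobian at $V=0$ is $L/(4W(G))$. The unit-weight cycle describes a
circular market, such as departure times around the clock. The hypercube describes products with
binary attributes.
\end{example}

\subsection{Tree Forms and Distortion}

We identify a tree with its nests, which form a \emph{laminar} family: any two are nested or
disjoint. Singleton nests are allowed. A \emph{$k$-tree mixture} is a perturbation
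\[
 \Lambda(p)=\sum_{t=1}^k\omega_t\sum_{S\in\mathcal T_t}\Phi_{t,S}(p(S)),
\]
where $\omega$ is a probability vector, each $\mathcal T_t$ is laminar, and each $\Phi_{t,S}$ is
convex. Note that the perturbations are averaged, not the choice probabilities. Fix interior shares
$p^0$ near which the penalties are twice continuously differentiable. The Hessian of $\Lambda$ at
$p^0$ is a \emph{$k$-tree form}
\begin{equation}\label{eq:form}
 Q(b)=\sum_{t=1}^k\sum_{S\in\mathcal T_t}w_{t,S}\,b(S)^2,\qquad w_{t,S}\ge0 .
\end{equation}
If $Q$ is positive definite on $\one^\perp$, then the utilities $V^0=\nabla\Lambda(p^0)$ generate
$p^0$. Differentiating the first-order condition shows that the Jacobian $J$ at $V^0$ is the
inverse of $Q$ on $\one^\perp$. Conversely, every form~\eqref{eq:form} is obtained at any interior
$p^0$ from $\omega_t=1/k$ and the entropy penalties $\Phi_{t,S}(y)=k\,w_{t,S}\,p^0(S)\,y\log y$.

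\begin{definition}[Distortion]
$D_k(L)$ is the infimum of all $D$ for which some $k$-tree form satisfies
\[
 D^{-1}\,b^\top L^+b\le Q(b)\le b^\top L^+b\qquad\text{for all }b\in\one^\perp .
\]
Equivalently, some $k$-tree mixture has shares $p^0$ and a Jacobian with
$L\preceq J\preceq DL$.
\end{definition}

The trees may depend on $L$. Lin et al.\ (2026) also require a common strictly convex leaf penalty.
It can be added with arbitrarily small weight, so it does not affect the infimum.

Distortion $D$ controls $u^\top Ju$ for every utility change $u$. For $u=\one_S$, this is the
response of the share of the group $S$ to a subsidy on that group, whether or not $S$ is a nest.
The Fenchel--Young Hessian $X^\top JX$ is controlled by the same factor for every attribute matrix
$X$.

\subsection{Two Benchmarks}

The following proposition translates known results into this notation.

\begin{proposition}[One Tree and Many Trees]\label{prop:bench}
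For every substitution matrix $L$,
\begin{enumerate}
\item[(i)] $D_1(L)=O(K\log K\log\log K)$;
\item[(ii)] $L$ is matched exactly with at most $K(K-1)/2$ nests.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The graph has a constant-factor spectral sparsifier with $O(K)$ edges (Batson et al., 2012).
The sparsifier has a spanning tree of total stretch $O(K\log K\log\log K)$ (Abraham and Neiman,
2019), and total stretch bounds the relative condition number (Spielman and Woo, 2009). The
pseudoinverse form of a rooted tree is $\sum_eb(S_e)^2/c_e$, where $S_e$ is the set below $e$.

(ii) Fix an alternative $o$. Let $\tau(S)$ be the weighted number of spanning trees of the subgraph
induced by $S$. Kirchhoff's formula (Kassel et al., 2015, Theorem~3) states that the inverse of $L$
with row and column $o$ deleted is $\sum_Sw_S\one_S\one_S^\top$. Here the sum is over nonempty
$S\not\ni o$, and $w_S=\tau(S)\tau(\mathcal C\setminus S)/\tau(\mathcal C)$. Hence
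$b^\top L^+b=\sum_Sw_Sb(S)^2$ on $\one^\perp$. Quadratic forms on $\one^\perp$ have dimension
$K(K-1)/2$, so Carath\'eodory's theorem for cones gives the count.
\end{proof}

Convex nest penalties therefore rule out no pattern of substitutes locally. Any obstruction must
come from the number of trees.

\section{Limitations of Few Trees}\label{sec:lower}

On the cycle, two trees reproduce $b^\top L^+b$ within a constant factor for every transfer $b$
between two alternatives: draw the cycle as a circle and sweep it horizontally and vertically.
General changes in shares behave very differently.

\begin{theorem}[Two Trees]\label{thm:two}
For the unit-weight cycle on $K\ge5$ alternatives,
\[
 D_2(L)\ge\frac{K}{32\log_2(2K)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ec:two}.\end{proof}

The theorem allows arbitrary nests, including sets that are not arcs. Together with
Proposition~\ref{prop:bench}(i), it shows that a second tree improves the worst case only by
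logarithmic factors. A weaker obstruction applies to any number of trees.

\begin{proposition}[Unbounded Distortion]\label{prop:cube}
For the unit-weight hypercube with $K=2^n$, $n\ge2$, and every $k$,
$D_k(L)\ge cn/(k\log n)$.
\end{proposition}
\begin{proof}See Appendix~\ref{ec:cube}.\end{proof}

\section{Approximation by Three Trees}\label{sec:upper}

\subsection{Main Result}

\begin{theorem}[Three Trees]\label{thm:three}
For every substitution matrix $L$, with $q=\log(16K\kappa(L))$,
\[
 D_3(L)\le\exp\bigl(C\sqrt{q\log q}\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ec:three}.\end{proof}

The cycle has $\kappa(L)\le K^2$. Proposition~\ref{prop:bench}(i) and Theorems~\ref{thm:two}
and~\ref{thm:three} therefore give the following.

\begin{corollary}[Threshold]
For every fixed $\gamma\ge2$ and $k\ge1$,
\[
 \lim_{K\to\infty}\ \sup_{L:\ \kappa(L)\le K^\gamma}\frac{\log D_k(L)}{\log K}
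 =\begin{cases}1,&k\le2,\\0,&k\ge3.\end{cases}
\]
\end{corollary}

The proof of Theorem~\ref{thm:three} coarsens the graph until its total weight is negligible and
then builds the trees in the reverse direction. Each round reduces the weight by a large factor,
while the loss that compounds over rounds is only polylogarithmic per round. The next two
subsections describe one round.

\subsection{Coarsening with Two Labels per Vertex}

Let $G$ be a weighted graph on a vertex set $\V$, not necessarily connected.

\begin{definition}[Chart]
A chart assigns to each $x\in\V$ a probability vector $\theta(x)$ on a label set $A$, with at most
two nonzero entries. Let $\V_a=\{x:\theta_a(x)>0\}$. Unused labels are discarded, so
$|A|\le2|\V|$. For $e=xy$, let $d(e)=\frac12\|\theta(x)-\theta(y)\|_1$, and let $A_e$ be the set
of at most four labels used at $x$ or $y$. The \emph{coarse graph} $H$ has vertex set $A$ and
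weights
\[
 c^H_{ab}=\sum_{e:\ a,b\in A_e}c_e\,d(e)^2\qquad(a\ne b).
\]
The interpolation of $F:A\to\R$ is $(I_\theta F)(x)=\sum_a\theta_a(x)F(a)$.
\end{definition}

\begin{lemma}[Coarsening]\label{lem:chart}
Let $G$ have $n$ vertices and $W(G)>0$. Let $0<\phi\le1/2$ and $\rho=1+\log(n/\phi)$. There is a
chart with $W(H)\le C\rho\phi\,W(G)$ and the following property. For every $f:\V\to\R$, there is
$F:A\to[\min f,\max f]$ such that
\[
 \En_H(F)\le C\rho^4\,\En_G(f),\qquad
 \sum_x\deg(x)\,(f-I_\theta F)(x)^2\le\frac{C\rho^4}{\phi}\,\En_G(f).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ec:chart}.\end{proof}

The factor $1/\phi$ appears only in the residual, which is not passed to the next round.

\subsection{Lifting Three Trees}

A \emph{comb} is a metric tree built from a root point in finitely many steps. Each step glues a
new copy of $[0,1]$, called a \emph{branch}, by its end $0$ to an existing point. The comb has
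depth at most $h$ if every geodesic from the root runs along at most $h$ branches. The
\emph{coordinate} $g_\alpha(z)\in[0,1]$ of a branch $\alpha$ is the position of the point of
$\alpha$ nearest to $z$. We use three immediate properties:
\begin{itemize}
\item $g_\alpha$ changes only along $\alpha$, and is constant on any branch glued later.
\item Any geodesic runs along at most $2h$ branches, in one segment each.
\item The sets $\{g_\alpha>t\}$, over all $\alpha$ and $t\in(0,1)$, form a laminar family.
\end{itemize}

\begin{definition}[Frame]
A frame of depth $h$ on $\V$ consists of three combs of depth at most $h$ and maps
$\pi_1,\pi_2,\pi_3$ from $\V$ to them. Through these maps, every coordinate of the three combs is
a function on $\V$. The cost of $f:\V\to\R$ is
\[
 \cost_G(f)=\inf\Bigl\{\sum_\alpha v_\alpha^2\,\En_G(g_\alpha):\
 f-\sum_\alpha v_\alpha g_\alpha\text{ is constant}\Bigr\}.
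\]
\end{definition}

The next lemma combines the cutset argument of Nash-Williams (1959) with the stable-decomposition
principle of subspace correction methods (Xu, 1992).

\begin{lemma}[From Frames to Trees]\label{lem:frame}
Let $G$ be connected with Laplacian $L$. If a frame of depth $h$ satisfies
$\cost_G(f)\le B\,\En_G(f)$ for all $f$, then $D_3(L)\le6hB$.
\end{lemma}
\begin{proof}See Appendix~\ref{ec:frame}.\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $\theta$ be a chart on $G$ with coarse graph $H$. Every frame of depth $h\ge1$ on $A$ yields a
frame of depth $h+2$ on $\V$ such that, for all $F:A\to\R$ and $r:\V\to\R$,
\[
 \cost_G(I_\theta F+r)\le Ch^4\cost_H(F)+\sum_x\deg(x)\,r(x)^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ec:lift}.\end{proof}

The number three enters in Lemma~\ref{lem:lift}. A chart places each vertex on a segment between
two labels, and we move the combs along this segment one at a time. The resulting functions differ
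from linear interpolation by a combination of hat functions. Adjacent hats overlap, so they need
two different combs, and neither can be the comb that is moving. The correction must be exact,
because an error left in the residual would compound the factor $1/\phi$.

\subsection{Arbitrary Conditioning}

Edge weights of very different magnitudes can be treated separately, at the price of doubling the
number of trees.

\begin{theorem}[Six Trees]\label{thm:six}
For every substitution matrix $L$, with $q=\log(16K)$,
$D_6(L)\le\exp(C\sqrt{q\log q})$.
\end{theorem}
\begin{proof}See Appendix~\ref{ec:six}.\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The local expressive power of tree-structured perturbations changes abruptly when a third tree is
added. A dictionary built on one or two trees can miss a simple substitution pattern by a factor
nearly as large as the number of alternatives, however rich its basis functions are. Three trees
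remove every polynomial obstruction among polynomially conditioned patterns. They need only entropy
penalties and retain linear-time Hessian products.

These results are asymptotic in $K$ and concern the Jacobian at one share vector. The approximating
mixture need not be a random-utility model, and its individual cross derivatives need not have the
signs of the target. The worst-case distortion of three trees under polynomial conditioning lies
between order $\log K/\log\log K$ and $\exp(O(\sqrt{\log K\log\log K}))$, and we have not closed
this gap. We also do not know whether three trees can replace six in Theorem~\ref{thm:six}.
Selecting the trees from choice data is a further problem.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abraham, I., and Neiman, O. (2019). Using petal-decompositions to build a low stretch spanning
tree. \emph{SIAM Journal on Computing}, 48.

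Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM
Journal on Computing}, 41.

Diewert, W. E. (1971). An application of the Shephard duality theorem: A generalized Leontief
production function. \emph{Journal of Political Economy}, 79.

Dujmovi\'c, V., Sidiropoulos, A., and Wood, D. R. (2016). Layouts of expander graphs. \emph{Chicago
Journal of Theoretical Computer Science}. arXiv:1501.05020.

Englert, M., and R\"acke, H. (2009). Oblivious routing for the $L_p$-norm. \emph{FOCS}.

Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary
metrics by tree metrics. \emph{Journal of Computer and System Sciences}, 69.

Federer, H., and Fleming, W. H. (1960). Normal and integral currents. \emph{Annals of
Mathematics}, 72.

Fosgerau, M., Monardo, J., and de Palma, A. (2024). The inverse product differentiation logit
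model. \emph{American Economic Journal: Microeconomics}, 16.

Fudenberg, D., Iijima, R., and Strzalecki, T. (2015). Stochastic choice and revealed perturbed
utility. \emph{Econometrica}, 83.

Goranci, G., R\"acke, H., Saranurak, T., and Tan, Z. (2021). The expander hierarchy and its
applications to dynamic graph algorithms. \emph{SODA}.

Gremban, K. D., Miller, G. L., and Zagha, M. (1995). Performance evaluation of a new parallel
preconditioner. \emph{IPPS}.

Kannan, R. (1985). Unraveling $k$-page graphs. \emph{Information and Control}, 66.

Kassel, A., Kenyon, R., and Wu, W. (2015). Random two-component spanning forests. \emph{Annales de
l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 51. arXiv:1203.4858.

Lin, X., Yin, Y., and Liu, T. (2026). Fenchel--Young estimators of perturbed utility models.
arXiv:2602.21376.

Maggs, B. M., Miller, G. L., Parekh, O., Ravi, R., and Woo, S. L. M. (2005). Finding effective
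support-tree preconditioners. \emph{SPAA}.

Monardo, J. (2020). The flexible inverse logit model. Working paper.

Nash-Williams, C. St.\ J. A. (1959). Random walk and electric currents in networks.
\emph{Proceedings of the Cambridge Philosophical Society}, 55.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Pl\"umer, M. (2020). Upper eigenvalue bounds for the Kirchhoff Laplacian on embedded metric graphs.
arXiv:2004.03230.

Rabinovich, Y., and Raz, R. (1998). Lower bounds on the distortion of embedding finite metric
spaces in graphs. \emph{Discrete \& Computational Geometry}, 19.

R\"acke, H. (2002). Minimizing congestion in general networks. \emph{FOCS}.

Spielman, D. A., and Teng, S.-H. (2007). Spectral partitioning works: Planar graphs and finite
element meshes. \emph{Linear Algebra and its Applications}, 421.

Spielman, D. A., and Woo, J. (2009). A note on preconditioning by low-stretch spanning trees.
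arXiv:0903.2816.

Xu, J. (1992). Iterative methods by space decomposition and subspace correction. \emph{SIAM
Review}, 34.
\par\endgroup

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC-\arabic{equation}}
\begin{center}\Large Electronic Companion\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:two}}\label{ec:two}

We use the weighted form of the bound of Spielman and Teng (2007), given in Pl\"umer (2020,
Theorem~3.9). If a planar graph on $K\ge5$ vertices has weighted degrees at most $\delta$, then its
second smallest Laplacian eigenvalue is at most $8\delta/K$. For a disconnected graph this
eigenvalue is zero.

Index the alternatives by $\mathbb Z_K$, and let edge $e$ join $e$ and $e+1$. To a vector $j$ on
the edges, associate $b_i=j_i-j_{i-1}$. The flows with divergence $b$ are $j$ plus constants, so
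Thomson's principle gives
\[
 b^\top L^+b=\min_{s\in\R}\|j-s\one\|^2\le\|j\|^2 .
\]
Moreover, $b(S)=\sum_e\sigma_S(e)j_e$, where $\sigma_S(e)=\one_S(e)-\one_S(e+1)$. Let $Q$ be a
two-tree form with $Q(b)\le b^\top L^+b$. We omit the nests $\varnothing$ and $\mathcal C$, and
sums over $S$ count a nest once for each tree that contains it.

\paragraph{Step 1: Removing signs.}
Fix one tree and an integer $s$, and consider its nests with $2^s\le|S|<2^{s+1}$. None of them
contains two disjoint others, so they split into chains whose largest members are disjoint. All
members of a chain $\Gamma$ that have $e$ on their boundary give the same sign $\sigma_\Gamma(e)$.
Put $\sigma_\Gamma(e)=0$ if there is no such member. For each $e$, at most two chains have
$\sigma_\Gamma(e)\ne0$.

Given a vector $x$ on the edges and independent uniform signs $\xi_\Gamma$, set
$j_e=x_e\sum_\Gamma\xi_\Gamma\sigma_\Gamma(e)$. Then $\E\|j\|^2\le2\|x\|^2$. For $S\in\Gamma$, the
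coefficient of $\xi_\Gamma$ in $b(S)$ is $x(\partial S)$, so $\E\,b(S)^2\ge x(\partial S)^2$. These
nests therefore satisfy $\sum_Sw_S\,x(\partial S)^2\le2\|x\|^2$.

Summing over $s$ and both trees shows that the entrywise nonnegative matrix
$M=\sum_Sw_S\one_{\partial S}\one_{\partial S}^\top$ has norm at most $4\log_2(2K)$. Fix
$\delta>4\log_2(2K)$. By the Neumann series, $x=(\delta I-M)^{-1}\one$ is strictly positive, and it
satisfies $Mx\le\delta x$.

\paragraph{Step 2: A planar majorant.}
Each nest $S$ is a union of maximal arcs. Their pairs $\{l,r\}$ of boundary edges partition
$\partial S$. By Cauchy--Schwarz,
\[
 b(S)^2\le x(\partial S)\sum_{\{l,r\}}\frac{(j_r-j_l)^2}{x_l+x_r}.
\]
Thus $Q(b)\le\En_P(j)$, where the graph $P$ has the edges of the cycle as its vertices and has, for
each arc, a chord $\{l,r\}$ of weight $w_S\,x(\partial S)/(x_l+x_r)$. The weighted degree of $e$ in
$P$ is at most $(Mx)_e/x_e\le\delta$.

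The arcs arising from one tree are nested or disjoint, so their chords do not cross. Draw the
chords of the first tree inside the circle and those of the second outside, and merge parallel
chords. This shows that $P$ is planar. Hence some nonzero $j\perp\one$ has
\[
 Q(b)\le\frac{8\delta}{K}\|j\|^2=\frac{8\delta}{K}\,b^\top L^+b .
\]
Letting $\delta\downarrow4\log_2(2K)$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:cube}}\label{ec:cube}

Use the inner product and Fourier expansion of the uniform measure on $\{-1,1\}^n$, and let
$\alpha_S$ be the measure of $S$. Distortion is invariant under scaling. We may therefore take the
target form to be $R(b)=\sum_{I\ne\varnothing}\widehat b(I)^2/|I|$ and write
$Q(b)=\sum_Sw_S\langle b,\one_S\rangle^2$, with $R/D\le Q\le R$ on functions of mean zero.

In each tree, the nests with $\alpha_S>1/2$ form a chain. Replace them by their complements and
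treat these as a separate family. We now have at most $2k$ laminar families, with
$0<\alpha_S\le1/2$ throughout. For such sets, the level-one inequality and small-set expansion
(O'Donnell, 2014, Chapters 5 and 9) state that
\[
 \sum_i\langle x_i,\one_S\rangle^2\le C\alpha_S^2\log\frac1{\alpha_S},\qquad
 \sum_I3^{-|I|}\widehat{\one_S}(I)^2\le\alpha_S^{3/2}.
\]
Splitting the Fourier levels at $u=\log(1/\alpha_S)/(4\log3)$ gives
\[
 R(\one_S-\alpha_S)\le3^u\alpha_S^{3/2}+\alpha_S/u\le C\alpha_S/\log(1/\alpha_S).
\]

Fix one family and $s\in\{1,\dots,n\}$. Let $B$ range over the maximal sets among its members of
measure at most $2^{-s}$, and put $b=\sum_B\xi_B(\one_B-\alpha_B)$ with independent uniform signs.
These sets are disjoint, so $\E R(b)\le C/s$. If $S\subseteq B$, the coefficient of $\xi_B$ in
$\langle b,\one_S\rangle$ is $\alpha_S(1-\alpha_B)\ge\alpha_S/2$. Consequently,
\[
 \sum_{S:\ \alpha_S\le2^{-s}}w_S\alpha_S^2\le C/s .
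\]
Summing over $s$ yields $\sum_Sw_S\alpha_S^2\log(1/\alpha_S)\le C\log n$ for each family. The
level-one inequality then gives $\sum_iQ(x_i)\le Ck\log n$. Since $R(x_i)=1$, this sum is at least
$n/D$.\qed

\subsection{Proof of Lemma~\ref{lem:chart}}\label{ec:chart}

Write $W=W(G)$ and $\mu_0=\phi W/n$. For a chart, define masses
\[
 m(x)=\mu_0+\sum_{e\ni x}c_e\bigl(\phi+d(e)^2\bigr),\qquad \mu_a=m(\V_a).
\]
Let $\En_a$ be the energy of the edges with both endpoints in $\V_a$. Set $\eta=c_0/\rho^2$, where
$c_0\le1$ is a small absolute constant. We construct a chart such that, for every $a$ and $f$,
\begin{equation}\label{eq:poincare}
 \min_{s\in\R}\sum_{x\in\V_a}m(x)(f(x)-s)^2\le\eta^{-2}\,\En_a(f).
\end{equation}

Define the potential $\Pi=\sum_a\Psi(\mu_a)$, where $\Psi(\mu)=\mu(1+\log(\mu/\mu_0))$ for
$\mu\ge\mu_0$ and $\Psi(0)=0$. Start from the chart with one label, whose potential is
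$\Pi_0=\Psi(3\phi W)\le C\rho\phi W$. Every chart with $\Pi\le\Pi_0$ satisfies
\begin{equation}\label{eq:mass}
 \mu_a\le3\phi W\ \text{ for all }a,\qquad \sum_ec_ed(e)^2\le\sum_a\mu_a\le C\rho\phi W .
\end{equation}
We show that if such a chart violates~\eqref{eq:poincare}, then $\Pi$ can be lowered by at least
$\mu_0/2$. The process therefore ends after $O(n\log n)$ modifications.

\paragraph{Step 1: A narrow transition.}
Suppose that $a$ and $f$ violate~\eqref{eq:poincare}, and let $s$ be an $m$-weighted median of $f$
on $\V_a$. The energies of $(f-s)_+$ and $(s-f)_+$ sum to at most $\En_a(f)$. Hence one of these
functions, say $g:\V_a\to\R_+$, satisfies
\[
 M:=\sum_{x\in\V_a}m(x)g(x)^2>\eta^{-2}\En_a(g),\qquad m(\{g>0\})\le\mu_a/2 .
\]
For $t>0$, let
\[
 \chi_t=\min\Bigl\{1,\frac{(g-t)_+}{\eta t}\Bigr\},\qquad
 U_t=\{\chi_t=1\},\qquad Z_t=\{0<\chi_t<1\}.
\]
Then
\[
 \int_0^\infty m(U_t)\,2t\,dt=\frac{M}{(1+\eta)^2}\ge\frac M4,\qquad
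 \int_0^\infty m(Z_t)\,2t\,dt\le2\eta M .
\]
If $g$ takes the values $g_1\le g_2$ at the ends of $e$, Cauchy--Schwarz gives
\[
 (\nabla_e\chi_t)^2\le(g_2-g_1)\int_{g_1}^{g_2}\frac{\one\{t<y<(1+\eta)t\}}{\eta^2t^2}\,dy .
\]
Integrating against $2t\,dt$ and summing over edges, we obtain
$\int\En_a(\chi_t)\,2t\,dt\le2\En_a(g)/\eta<2\eta M$. Thus for some $t$, which we now suppress,
\begin{equation}\label{eq:sweep}
 m(Z)+\En_a(\chi)<16\eta\,m(U).
\end{equation}
In particular, $U\ne\varnothing$ and $\mu_0\le m(U)\le\mu_a/2$.

\paragraph{Step 2: Splitting the label.}
Replace $a$ by two labels $a',a''$ with entries $\theta_a\chi$ and $\theta_a(1-\chi)$. Call the
resulting probability vectors $u(x)$, and let $\delta(e)=\frac12\|u(x)-u(y)\|_1$ for $e=xy$. With
the convention $\nabla_e\chi=0$ for edges not contained in $\V_a$,
\begin{equation}\label{eq:split}
 \delta(e)\le\min\{1,\ d(e)+|\nabla_e\chi|\}.
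\end{equation}
Outside $Z$, the vector $u(x)$ still has at most two nonzero entries. On $Z$, its support may be
$\{a',a'',b\}$, where $b$ depends on $x$.

\paragraph{Step 3: Restoring two labels.}
Draw a single point $z$ uniformly from $\{z\in\R^3:z_i\ge1/6,\ \sum_iz_i=1\}$. For each vector
$u=u(x)$, put
\[
 \bar u=(u_{a'},\,u_{a''},\,1-u_{a'}-u_{a''}),\qquad \tau(u)=\min_i\bar u_i/z_i\in[0,1].
\]
We have $\tau(u)>0$ exactly when $u$ has three labels $a',a'',b$. In that case, obtain $Y(u)$ from
$u$ by subtracting $\tau(u)z$ from these three entries. Otherwise, let $Y(u)=u$. The vector $Y(u)$
is nonnegative and has at most two nonzero entries. Its sum is $1-\tau(u)$, which is positive
almost surely. Hence $\theta'(x)=Y(u(x))/(1-\tau(u(x)))$ is a chart. We mark its quantities with
primes.

For any two of our vectors, $\|Y(u)-Y(v)\|_1\le7\|u-v\|_1$. Indeed, if they have distinct third
labels $b$ and $\tilde b$, then $\tau(u)+\tau(v)\le6(u_b+v_{\tilde b})\le6\|u-v\|_1$. In all other
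cases, it suffices that $|\tau(u)-\tau(v)|\le6\|u-v\|_1$. After normalization, for $e=xy$,
\[
 d'(e)\le\frac{14\,\delta(e)}{1-\tau(u(x))}.
\]
If $1-\tau(u)\le s$, then $\bar u\ge(1-s)z$, so $\|z-\bar u\|_1\le2s$. Since $z$ has a bounded
density in a plane, this event has probability at most $Cs^2$. Therefore
$\Pr(d'(e)>t)\le C\delta(e)^2/t^2$. As $d'(e)\le1$,
\[
 \E\,d'(e)^2\le\phi+\int_{\sqrt\phi}^1\frac{C\delta(e)^2}{t^2}\,2t\,dt
 \le C\rho\bigl(\phi+d(e)^2+(\nabla_e\chi)^2\bigr).
\]
We use this bound for edges that meet $Z$. For every other edge, $d'(e)=\delta(e)$ and
$|\nabla_e\chi|\in\{0,1\}$, so~\eqref{eq:split} gives $d'(e)^2\le d(e)^2+(\nabla_e\chi)^2$. By the
definition of $m$ and by~\eqref{eq:sweep}, we can fix $z$ so that
\[
 T:=\sum_ec_e\bigl(d'(e)^2-d(e)^2\bigr)_+\le C\rho\bigl(m(Z)+\En_a(\chi)\bigr)
 \le C\rho\eta\,m(U).
\]

\paragraph{Step 4: The potential decreases.}
The new supports satisfy $\V'_{a'}\subseteq U\cup Z$, $\V'_{a''}\subseteq\V_a\setminus U$, and
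$\V'_b\subseteq\V_b$ for every other label $b$. Compare the new masses with the reference values
$m(U)$, $\mu_a-m(U)$, and $\mu_b$, respectively. All of these lie in $[\mu_0,3\phi W]$. Each edge
has two endpoints and each vertex has at most two labels. The positive parts of the excesses over
the reference values therefore sum to at most
\[
 m(Z)+4T\le C\rho\eta\,m(U).
\]
For small $c_0$, this is at most $3\phi W$. The function $\Psi$ is increasing on its domain, and
its derivative is at most $C\rho$ on $[\mu_0,6\phi W]$. Since $m(U)\le\mu_a/2$,
\[
 \Psi(m(U))+\Psi(\mu_a-m(U))\le\Psi(\mu_a)-m(U)\log2 .
\]
It follows that $\Pi'-\Pi\le-m(U)(\log2-C\rho^2\eta)\le-\mu_0/2$ when $c_0$ is small enough. This
proves that a chart satisfying \eqref{eq:poincare} and \eqref{eq:mass} exists.

\paragraph{Step 5: The coarse function.}
Each $A_e$ contains at most six pairs, so~\eqref{eq:mass} gives the bound on $W(H)$. Given $f$, let
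$F(a)$ be its $m$-weighted mean on $\V_a$, and put
$\varepsilon(x)^2=\sum_{a:\,x\in\V_a}(f(x)-F(a))^2$. Each edge lies in at most two of the sets
$\V_a$, so~\eqref{eq:poincare} yields
\[
 \sum_xm(x)\varepsilon(x)^2\le2\eta^{-2}\En_G(f).
\]
The residual bound follows because $|(f-I_\theta F)(x)|\le\varepsilon(x)$ and
$m(x)\ge\phi\deg(x)$. Finally, for $e=xy$ and $a,b\in A_e$,
\[
 (F(a)-F(b))^2\le3\bigl(\varepsilon(x)^2+\varepsilon(y)^2+(\nabla_ef)^2\bigr).
\]
Multiplying by $c_ed(e)^2$ and summing gives
$\En_H(F)\le18\bigl(\sum_xm(x)\varepsilon(x)^2+\En_G(f)\bigr)\le C\rho^4\En_G(f)$.\qed

\subsection{Proof of Lemma~\ref{lem:frame}}\label{ec:frame}

Let $g=g_\alpha$ be nonconstant on $\V$. For $t\in(\min g,\max g)$, put
\[
 S_t=\{x:g(x)>t\},\qquad \beta(t)=\sum_{e\in\partial S_t}c_e|\nabla_eg|>0,\qquad
 Q_\alpha(b)=\int\frac{b(S_t)^2}{\beta(t)}\,dt .
\]
The level sets from each comb are laminar, so $Q=\sum_\alpha Q_\alpha$ is a three-tree form. Fix
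$b\in\one^\perp$ and let $f=L^+b$. Then $b^\top f=\En_G(f)=b^\top L^+b$.

We have $\int\beta(t)\,dt=\En_G(g)$ and $b^\top g=\int b(S_t)\,dt$. Cauchy--Schwarz therefore gives
$(b^\top g_\alpha)^2\le Q_\alpha(b)\En_G(g_\alpha)$. Expanding $f$ in the frame and applying
Cauchy--Schwarz again, we obtain
\[
 (b^\top f)^2\le Q(b)\cost_G(f)\le B\,Q(b)\,\En_G(f).
\]
Hence $Q(b)\ge b^\top L^+b/B$.

In the other direction, $b=Lf$ implies $|b(S)|\le\sum_{e\in\partial S}c_e|\nabla_ef|$, so
\[
 \frac{b(S_t)^2}{\beta(t)}\le\sum_{e\in\partial S_t}\frac{c_e(\nabla_ef)^2}{|\nabla_eg|}.
\]
Integration gives $Q_\alpha(b)\le\sum_{e:\,\nabla_eg_\alpha\ne0}c_e(\nabla_ef)^2$. At most $6h$
coordinates differ at the ends of any edge. Thus $Q(b)\le6h\,b^\top L^+b$, and $Q/(6h)$ is the
required form.\qed

\subsection{Proof of Lemma~\ref{lem:lift}}\label{ec:lift}

Let $\mathcal N$ be the set of probability vectors on $A$ with at most two nonzero entries. We view
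it as a network with one unit-length segment for each pair of labels.

\paragraph{Step 1: Pulling back energy.}
For $e=xy$, the points $\theta(x)$ and $\theta(y)$ are joined by a path of length at most $2d(e)$
that uses only segments between labels of $A_e$. There are three cases.
\begin{itemize}
\item If the points lie on one segment, their distance is $d(e)$.
\item If their supports are $\{a,b\}$ and $\{a,b'\}$, with weights $s$ on $b$ and $t$ on $b'\ne b$,
then $d(e)=\max(s,t)$ and the path through $a$ has length $s+t$.
\item If their supports are disjoint, then $d(e)=1$ and there is a path of length at most $2$.
\end{itemize}
Hence, if $g:\mathcal N\to\R$ is $\lambda_{ab}$-Lipschitz on each segment $ab$, then
\begin{equation}\label{eq:pull}
 \En_G(g\circ\theta)\le4\sum_{\{a,b\}}c^H_{ab}\lambda_{ab}^2 .
\end{equation}

\paragraph{Step 2: Moving one comb at a time.}
We extend $\pi_1,\pi_2,\pi_3$ from $A$ to $\mathcal N$. Orient each segment $ab$ and divide it into
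$N=6h+2$ equal steps. Group the steps into three windows of $2h$ steps, with one idle step between
consecutive windows.

The map $\pi_i$ rests at $\pi_i(a)$ before window $i$ and at $\pi_i(b)$ after it. During window
$i$, it follows the geodesic between these points. It covers the part in one branch during each
step, at constant speed, and rests once it has arrived. Each existing coordinate $g_\alpha$ is now
linear on one step and constant before and after that step. On the segment $ab$, it stays between
$g_\alpha(a)$ and $g_\alpha(b)$ and has Lipschitz constant $N|g_\alpha(a)-g_\alpha(b)|$.

\paragraph{Step 3: Adding hats.}
Consider the interior division points $s=1,\dots,N-1$ in order. The two steps adjacent to $s$ meet
at most one window. Choose $i(s)\in\{1,2,3\}$ different from the index of that window and from
$i(s-1)$. At most two values are excluded, so this is possible.

The map $\pi_{i(s)}$ is at rest during both steps adjacent to $s$. Glue a new branch at its resting
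point. Redefine $\pi_{i(s)}$ to go to the tip of this branch during the first step and return
during the second, at constant speed. Excursions in the same comb use disjoint steps, because
$i(s)\ne i(s-1)$. They alter neither the existing coordinates nor the maps on $A$. The coordinate
of the new branch is the hat function $\psi_{ab,s}$. It equals one at $s$, is linear on the two
adjacent steps, and vanishes on the rest of $\mathcal N$.

\paragraph{Step 4: Exact interpolation.}
Let $F=v_0+\sum_\alpha v_\alpha g_\alpha$ on $A$, and let $\bar F$ be the extension of $F$ that is
linear on every segment. The difference $\bar F-v_0-\sum_\alpha v_\alpha g_\alpha$ vanishes on $A$
and is linear on every step. It therefore equals $\sum y_{ab,s}\psi_{ab,s}$, where $y_{ab,s}$ is
its value at the division point $s$ of $ab$.

On $ab$, both $g_\alpha$ and its linear interpolant lie between $g_\alpha(a)$ and $g_\alpha(b)$.
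At most $6h$ coordinates differ at $a$ and $b$. Hence
\[
 y_{ab,s}^2\le\Bigl(\sum_\alpha|v_\alpha|\,|g_\alpha(a)-g_\alpha(b)|\Bigr)^2
 \le6h\sum_\alpha v_\alpha^2\,(g_\alpha(a)-g_\alpha(b))^2 .
\]
Compose the three maps with $\theta$. Since $\bar F\circ\theta=I_\theta F$, we have a
representation of $I_\theta F$ on $\V$. By~\eqref{eq:pull}, its cost is at most
\[
 (4N^2+24hN^3)\sum_\alpha v_\alpha^2\,\En_H(g_\alpha)
 \le Ch^4\sum_\alpha v_\alpha^2\,\En_H(g_\alpha).
\]

Finally, for each $x\in\V$, glue a new branch to the first comb at the image of $x$, and send $x$
to its tip. Existing coordinates are unchanged. The new coordinate is the indicator of $x$, whose
energy is $\deg(x)$. These indicators represent $r$ at cost $\sum_x\deg(x)r(x)^2$. The frame does
not depend on $F$ or $r$, and its depth has grown by at most two.\qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{ec:three}

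Let $G_0$ be the graph of $L$, and let $\lambda$ be the smallest positive eigenvalue of $L$. Then
$W(G_0)=\frac12\operatorname{tr}L\le e^q\lambda$. Set
\[
 \ell=\bigl\lceil\sqrt{q/\log q}\,\bigr\rceil,\qquad \phi=\frac{e^{-q/\ell}}{C_1q},
\]
where $C_1$ is a large absolute constant. Obtain $G_{j+1}$ from $G_j$ by Lemma~\ref{lem:chart},
and stop at the first index $j^*$ with $W(G_{j^*})\le\lambda$.

For $j\le\ell$, the graph $G_j$ has at most $2^\ell K$ vertices, so the parameter $\rho$ in the
lemma is at most $5q+\log C_1$. For large $C_1$, the lemma gives
$W(G_{j+1})\le e^{-q/\ell}W(G_j)$. Thus $j^*\le\ell$.

On $G_{j^*}$, take the frame of depth one whose first comb has a separate branch for each vertex,
with the vertex at its tip. The other two combs are points. Lift this frame repeatedly by
Lemma~\ref{lem:lift}. All the resulting frames have depth at most $2\ell+1$.

Given $f_0:\mathcal C\to\R$, let $f_{j+1}$ be the coarse function that Lemma~\ref{lem:chart}
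associates with $f_j$. The two lemmas give
\[
 \En_{G_j}(f_j)\le(Cq^4)^j\,\En_{G_0}(f_0),\qquad
 \cost_{G_j}(f_j)\le C\ell^4\cost_{G_{j+1}}(f_{j+1})+\frac{Cq^4}{\phi}\,\En_{G_j}(f_j).
\]
Every $f_j$ takes values in $[\min f_0,\max f_0]$, and
$\En_{G_0}(f_0)\ge\frac\lambda2(\max f_0-\min f_0)^2$. At the last level, therefore,
\[
 \cost_{G_{j^*}}(f_{j^*})\le2W(G_{j^*})(\max f_0-\min f_0)^2\le4\,\En_{G_0}(f_0).
\]
Unrolling the recursion gives $\cost_{G_0}(f_0)\le B\,\En_{G_0}(f_0)$ with
\[
 \log B\le q/\ell+C\ell\log q\le C\sqrt{q\log q}.
\]
Lemma~\ref{lem:frame} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:six}}\label{ec:six}

Write $\En(f)=f^\top Lf$ and let $R=K^3$. Let $\mathcal P_i$ be the partition of $\mathcal C$ into
the components formed by edges of weight at least $R^i$. Let $\mathcal U_i$ be the space of
functions constant on its parts, so that $\mathcal U_i\subseteq\mathcal U_{i+1}$. The index $i$
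runs over a finite interval of integers $[i_0,i_1]$, chosen so that $\mathcal U_{i_0}$ contains
only constants and $\mathcal U_{i_1+1}$ contains all functions. For $u\in\mathcal U_{i+1}$, define
\[
 \|u\|_{(i)}^2=\sum_{e:\ c_e\ge R^{i-1}}c_e(\nabla_eu)^2+KR^{i-1}\sum_xu(x)^2 .
\]

\paragraph{Step 1: Adding scales.}
Let $u_i\in\mathcal U_{i+1}$ for each $i$, and consider an edge with $R^s\le c_e<R^{s+1}$. Then
$\nabla_eu_i=0$ for $i<s$, so
\[
 c_e\Bigl(\sum_i\nabla_eu_i\Bigr)^2\le\sum_{i\ge s}2^{i-s+1}c_e(\nabla_eu_i)^2 .
\]
For $i\le s+1$, the edge occurs in the first sum defining $\|u_i\|_{(i)}^2$, and its coefficient
here is at most $4c_e$. For $i\ge s+2$, its coefficient is at most $8R^{i-1}$. Since
$\sum_e(\nabla_eu)^2\le K\sum_xu(x)^2$, we obtain
\begin{equation}\label{eq:add}
 \En\Bigl(\sum_iu_i\Bigr)\le8\sum_i\|u_i\|_{(i)}^2 .
\end{equation}

\paragraph{Step 2: Separating scales.}
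Given $f$, write it as a constant plus $\sum_iu_i$, where $u_i\in\mathcal U_{i+1}$ is orthogonal to
$\mathcal U_i$ in the energy inner product and $\min u_i=0$. Then $\sum_i\En(u_i)=\En(f)$.

For $0<t<\max u_i$, the set $S=\{u_i>t\}$ has $\one_S^\top Lu_i>0$, so $\one_S\notin\mathcal U_i$.
Hence $\partial S$ meets any fixed maximal spanning forest of the edges of weight at least $R^i$.
Integrating over $t$ bounds $\max u_i$ by the sum of $|\nabla_eu_i|$ over this forest. Thus
$(\max u_i)^2\le KR^{-i}\En(u_i)$. Because $R=K^3$,
\begin{equation}\label{eq:sep}
 \sum_i\|u_i\|_{(i)}^2\le2\,\En(f).
\end{equation}

For $b\in\one^\perp$, we have $b^\top L^+b=\sup_f\{2b^\top f-\En(f)\}$. Inequalities
\eqref{eq:add} and \eqref{eq:sep} therefore give
\begin{equation}\label{eq:windows}
 \tfrac12\,b^\top L^+b\le\sum_i\ \sup_{u\in\mathcal U_{i+1}}\bigl\{2b^\top u-\|u\|_{(i)}^2\bigr\}
 \le8\,b^\top L^+b .
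\end{equation}

\paragraph{Step 3: Assembling the trees.}
The $i$th term in~\eqref{eq:windows} splits over the parts $B$ of $\mathcal P_{i-1}$. Form a graph
whose vertices are the parts of $\mathcal P_{i+1}$ inside $B$, together with a ground vertex.
Retain the edges of weight at least $R^{i-1}$ between distinct parts, merging parallel edges. Join
each part $B'$ to the ground with weight $KR^{i-1}|B'|$. The term for $B$ is the pseudoinverse form
of this graph, evaluated at the vector with entries $b(B')$ and with $-b(B)$ at the ground.

This graph is connected, has at most $K+1$ vertices, and has weights in $[R^{i-1},K^2R^{i+1}]$. Its
condition number is thus $K^{O(1)}$. Theorem~\ref{thm:three} approximates the term by a three-tree
form with distortion $\exp(C\sqrt{q\log q})$, where $q=\log(16K)$. Replace each nest containing the
ground by its complement. This preserves both laminarity and the value of the form.

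Every nest obtained for index $i$ is now a union of parts of $\mathcal P_{i+1}$ within one part of
$\mathcal P_{i-1}$. A nest for an index at least $i+2$ lies within one part of $\mathcal P_{i+1}$,
so it is contained in or disjoint from every nest for index $i$. The families for even $i$
therefore merge into three laminar families, and those for odd $i$ merge into three more. Summing
the forms, dividing by eight, and using~\eqref{eq:windows} proves the theorem.\qed

\end{document}
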